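\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\poly}{\operatorname{poly}}

\begin{document}

\title{Quantum state tomography with doubly logarithmic\\ dependence on the condition number}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Riemannian gradient descent reconstructs a $d\times d$ density matrix of rank $r$ in logarithmically many steps. The guarantee of Hsu, Kuo, Yu, Cai and Hsieh, however, needs a number of Pauli observables proportional to the square of the condition number $\kappa$ of the state. We ask what $\kappa$ must cost when the number of observables stays at $O(rd\log^6 d)$. We give a Riemannian Gauss--Newton method that starts from zero and reaches error $\varepsilon$, or the noise level, in $O(r\log\log(1/\varepsilon))$ iterations for every state. From exact data it resolves the smallest eigenvalue in $\poly(d)\log\log\kappa$ arithmetic operations. We then show that the dependence on $\kappa$ cannot be removed, even for rank two, an arbitrarily small restricted isometry constant, and observables within $d^{-1/3}$ of random Pauli matrices. Unconditionally, this recovery problem has no strongly polynomial algorithm, although its analogue for sparse vectors has one. Under the Shub--Smale $\tau$-conjecture, no algorithm built from arithmetic operations and comparisons replaces $\log\log\kappa$ by a smaller power of it.
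\end{abstract}

\section{Introduction}
Compressed sensing determines a density matrix $\rho$ of rank $r$ and size $d\times d$ from about $rd$ Pauli expectation values \cite{Gross,Liu,Flammia}. Non-convex methods make the reconstruction cheap, but their cost usually depends on the spectrum of $\rho$. The relevant parameter is the condition number $\kappa=\sigma_1/\sigma_r$, the ratio of the largest to the smallest nonzero eigenvalue. It is large for a state that is nearly pure and carries a small admixture.

The iteration bounds for factored gradient descent and its momentum variant grow like a power of $\kappa$ \cite{Kyrillidis,Kim}. Hsu, Kuo, Yu, Cai and Hsieh \cite{Hsu} showed that Riemannian gradient descent (RGD) contracts at a rate independent of $\kappa$. Their theorem asks for $m\gtrsim\kappa^2r^2d\log^6d$ observables, so $\kappa$ is paid for in the measurement. With $m$ independent of $\kappa$, singular value projection \cite{Jain} still converges linearly, and its guarantee resolves $\sigma_r$ after about $\log\kappa$ steps.

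It is natural to ask whether $\kappa$ can be eliminated. For sparse vectors it can. Under a restricted isometry assumption, orthogonal matching pursuit finds the vector exactly, in a number of steps that does not depend on the sizes of its entries \cite{Zhang}. For a tomographically complete measurement it can too, by linear inversion.

This paper shows that low-rank matrices behave differently. The dependence on $\kappa$ can be lowered exponentially once more, to $\log\log\kappa$, but it does not go away.

Sections \ref{S:overview}--\ref{S:related} summarize the results, the methods and earlier work. Section \ref{S:prelim} fixes the setting. The algorithm is analyzed in Section \ref{S:upper} and the lower bounds are proved in Section \ref{S:lower}. Section \ref{S:conclusion} concludes, and the appendix proves four lemmas.

\subsection{Overview of the main results}\label{S:overview}
The data are $y=\A(\rho)+z$, where $\A$ lists $m$ normalized expectation values and the noise satisfies $\|\A^\dagger(z)\|\le\lambda$.

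\begin{theorem}
(Simplified) With high probability, $m=O(rd\log^6d)$ random Pauli observables have the following property. For every state of rank at most $r$, Algorithm \ref{alg} reaches
\[
\|X_k-\rho\|_F\le\max\{\varepsilon,\,7\sqrt r\,\lambda\}
\]
in $O(r\log\log(4/\varepsilon))$ iterations. Given exact data and the rank, it reaches error $\sigma_r/10$ with $\poly(d)\log\log(4\kappa)$ arithmetic operations.
\end{theorem}

The algorithm takes the observables as input and uses only their restricted isometry property (RIP). This is also true of RGD and singular value projection. The lower bounds apply to all such algorithms. They involve the superpolynomial function
\[
\Phi(d)=2^{(\log d/\log\log d)^2}.
\]

\begin{theorem}
(Simplified) Suppose an algorithm uses $T$ arithmetic operations and comparisons to estimate $\sigma_2$ within a factor $3$, from exact data, for all rank-two states of condition number at most $\kappa$. Suppose it works for all observables that have the RIP and lie within $d^{-1/3}$ of a typical list of $O(d\log^6d)$ Pauli matrices.
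\begin{itemize}
\item[(a)] If the numbers it computes have polynomial length, then $T\ge\min\{\log\kappa,\Phi(d)\}^{c}$.
\item[(b)] If the $\tau$-conjecture holds, then $T\ge\min\{c\log\log\kappa,\Phi(d)^c\}$, whatever the length of the numbers.
\end{itemize}
\end{theorem}

\begin{corollary}
(Simplified) Low-rank recovery under the RIP has no strongly polynomial algorithm. This holds already for reconstructing a pure state, and for deciding whether a state of rank at most two is pure.
\end{corollary}

\subsection{Technical contribution}
\begin{itemize}
\item The usual analysis of Riemannian methods bounds the curvature by $1/\sigma_r$, and so applies only within distance about $\sigma_r$ of the state. We bound it at every level of the spectrum at once. One thresholding step per iteration makes the error contract everywhere. Between consecutive eigenvalue scales, a least squares solve on the tangent space squares the relative error.

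\item For the lower bound we build states whose second eigenvalue is, up to a constant factor, a sum of square roots minus a given number. The input is a simple rational function of the radicands. An algorithm that tracks this eigenvalue towards zero must compute a function that vanishes for all choices of signs of the square roots.

\item The main difficulty is to do this with a nearly isometric measurement. Its kernel must hide the square roots and yet contain no matrix close to one of low rank. We obtain such a kernel from a space of symmetric tensors on $O(\sqrt n)$ copies of $\mathbb C^n$. An explicit cubic identity shows that these tensors are far from product states. The product test of Harrow and Montanaro then shows that all their Schmidt coefficients are small.
\end{itemize}

\subsection{Related work}\label{S:related}
The analysis of RGD in \cite{Hsu} builds on Wei, Cai, Chan and Leung \cite{Wei}. Scaled gradient descent also has a linear rate independent of $\kappa$ \cite{Tong,LiHuang}. Quadratic convergence near the solution is known for Gauss--Newton methods \cite{Luo,Zilber}, and for reweighted least squares in matrix completion \cite{Kummerle}. Wu, Cai, Xu and Yang \cite{Wu} recently proved quadratic convergence of Riemannian Gauss--Newton from a spectral initial point, for Gaussian measurements and with sample size linear in the rank. Our bound holds for every map with a fixed RIP constant and needs no initial point near $\rho$. Alternating least squares with thresholding is the pattern of ADMiRA \cite{Lee} and hard thresholding pursuit \cite{Foucart}. We take the least squares step over the whole tangent space, as in \cite{Luo,Wu}.

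We know of no earlier lower bound in terms of $\kappa$ that covers general arithmetic algorithms for recovery under the RIP. The barrier of \cite{Lin} concerns a different quantity, the restricted condition number of the measurement. Renegar \cite{Renegar} showed that $\log\log(1/\varepsilon)$ is the right order for approximating roots of polynomials. In our task constant relative accuracy suffices, and with complete data no root finding is needed.

Several tools are borrowed. Forcing an algorithm to compute a polynomial with many zeros is the method of \cite{CSS,ShubSmale}, and sums of square roots were studied in the arithmetic model by Tiwari \cite{Tiwari}. Our linear functionals are of the kind used in degree lower bounds for the knapsack problem \cite{Grigoriev}. The use of $\sqrt n$ copies goes back to Aaronson et al.\ \cite{Aaronson}, and the amplification is that of Harrow and Montanaro \cite{HM}. Harrow, Natarajan and Wu \cite{HNW} combined such protocols with such functionals to prove limits on semidefinite hierarchies. Lemma \ref{L:height} is an instance of the determinant method of Bombieri and Pila \cite{BP}.

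\section{Preliminary}\label{S:prelim}
\subsection{Notations}
The dimension $d$ is a power of two. The Hermitian matrices $\mathbb H_d$ carry the inner product $\langle X,Y\rangle=\Tr(XY)$. We write $\|X\|$, $\|X\|_F$ and $\|X\|_*$ for the spectral, Frobenius and nuclear norms. The map $\mathcal H_r$ keeps $r$ eigenvalues of largest modulus, and so gives a best approximation of rank at most $r$. The eigenvalues of $\rho$ are $\sigma_1\ge\sigma_2\ge\cdots$. Logarithms are to base two. The letters $c,C$ denote positive constants that may change from line to line.

\subsection{Compressed sensing and restricted isometry property}
Observables $O_1,\dots,O_m\in\mathbb H_d$ define the map $\A(X)_i=\sqrt{d/m}\,\Tr(O_iX)$.

\begin{definition}
The RIP constant $\delta_s$ is the least $\delta$ such that
\[
(1-\delta)\|X\|_F^2\le\|\A(X)\|_2^2\le(1+\delta)\|X\|_F^2
\]
for all $X\in\mathbb H_d$ of rank at most $s$.
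\end{definition}

By polarization,
\begin{equation}\label{E:polar}
|\langle X-\A^\dagger\A(X),Y\rangle|\le\delta_s\|X\|_F\|Y\|_F
\qquad\text{if }\rank X+\rank Y\le s .
\end{equation}

\begin{theorem}[Liu \cite{Liu}]\label{T:Liu}
For every $\delta\in(0,1)$ there is $C$ such that $m=\lceil Csd\log^6d\rceil$ independent uniformly random Pauli observables satisfy $\delta_s\le\delta$ with probability at least $0.99$.
\end{theorem}

For Pauli observables and $\lambda<1$, the bound $\|\A^\dagger(z)\|\le\lambda$ holds with high probability after $O(d^2\log d/\lambda^2)$ shots in total \cite{Flammia,Hsu}.

\subsection{Counting arithmetic operations}
We use the standard model \cite{BCSS,GLS}. The input consists of the real and imaginary parts of the entries of the $O_i$, and the $m$ expectation values. An algorithm starts from these numbers and the constant $1$. An operation is one of $+,-,\times,\div$, a sign test, or a coin toss. Reading the input is counted, so the number $T$ of operations is at least $d$.

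A rational number has \emph{length} at most $L$ if its numerator and denominator have at most $L$ bits. An algorithm is \emph{polynomially bounded}, with exponent $a\ge1$, if the following holds on every input of rational numbers of length at most $L$: the numbers computed in the first $j$ operations have length at most $(dLj)^a$. It is \emph{strongly polynomial} if, in addition, $T\le\poly(d,m)$. The length bound applies to all rational inputs, including noisy ones. Correctness will be required only for exact data.

For $f\in\mathbb Z[x]$, let $\tau(f)$ be the least number of additions, subtractions and multiplications that produce $f$ from $1$ and $x$. The \emph{$\tau$-conjecture} \cite{ShubSmale}, which is Smale's fourth problem, states that a nonzero $f$ has at most $(1+\tau(f))^C$ integer roots. It is used only where this is stated.

\section{Solving tomography via Riemannian Gauss--Newton steps}\label{S:upper}
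Let $X_k$ have rank at most $r$, and let $P_k^\perp$ be the projector onto its kernel. The tangent space at $X_k$ is
\[
\mathcal T_k=\{Z\in\mathbb H_d: P_k^\perp ZP_k^\perp=0\}.
\]
Its elements have rank at most $2r$. Algorithm \ref{alg} differs from RGD in two ways. It minimizes over all of $\mathcal T_k$, where RGD searches along one line. It also adds the remaining gradient, which is normal to $\mathcal T_k$, before truncating.

\begin{algorithm}[H]
\caption{Riemannian Gauss--Newton with a normal gradient step}\label{alg}
\begin{algorithmic}
\STATE Input: $\A$, $y$ and a rank bound $r$. Set $X_0=0$.
\FOR{$k=0,1,\ldots$}
\STATE 1. solve $Z_k=\arg\min_{Z\in\mathcal T_k}\|y-\A(Z)\|_2$.
\STATE 2. form $W_k=Z_k+\A^\dagger(y-\A(Z_k))$.
\STATE 3. set $X_{k+1}=\mathcal H_r(W_k)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{The main theorem for recovering the density matrix}
\begin{theorem}\label{T:upper}
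(upper bound) Let $\delta_{5r}\le1/17$, let $\rho$ be a density matrix of rank at most $r$, and let $y=\A(\rho)+z$ with $\|\A^\dagger(z)\|\le\lambda$. For $0<\varepsilon<1$, Algorithm \ref{alg} satisfies $\|X_k-\rho\|_F\le\max\{\varepsilon,7\sqrt r\lambda\}$ whenever
\begin{equation}\label{E:count}
k\ge\min\Big\{\tfrac12\log\tfrac1\varepsilon,\ \ r+r\log\big(1+\tfrac1r\log\tfrac1\varepsilon\big)\Big\}.
\end{equation}
\end{theorem}

\begin{remark}
By Theorem \ref{T:Liu}, $O(rd\log^6d)$ Pauli observables suffice. No relation between $\lambda$ and $\sigma_r$ is needed, and $r$ may exceed the true rank. An iteration costs more than an RGD step: it solves a linear system in at most $2rd$ unknowns and truncates a full matrix.
\end{remark}

To count arithmetic operations we must approximate the eigendecomposition in step 3. The following lemma is proved in Appendix \ref{A:eig}.

\begin{lemma}\label{L:eig}
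Given $W\in\mathbb H_d$ with $\|W\|\le2$ and $0<\eta<1$, one can compute $W'\in\mathbb H_d$ with $\|W'-W\|_F\le\eta$, together with an exact spectral decomposition of $W'$, in $\poly(d)\log\log(4/\eta)$ operations.
\end{lemma}

\begin{corollary}\label{C:upper}
Let $\delta_{5r}\le1/17$ and $0<\epsilon\le1$. Given exact data from a state of rank exactly $r$, one can compute $\hat\rho$ with $\|\hat\rho-\rho\|_F\le\epsilon\sigma_r$ in $\poly(d,m)\log\log(4\kappa/\epsilon)$ operations, without knowing $\kappa$.
\end{corollary}

\begin{proof}
In step 3, replace $W_k$ by the matrix of Lemma \ref{L:eig} with $\eta_k=\|y-\A(X_k)\|_2^2/20$. The last paragraph of the proof of Theorem \ref{T:upper} shows that the lemma applies and that \eqref{E:count} remains valid. Stop when
\[
\|y-\A(X_k)\|_2^2\le(\epsilon\,\sigma_r(X_k)/3)^2,
\]
where $\sigma_r(X_k)$ is the $r$-th singular value. The normalization of $\A$ enters these computations only through its square $d/m$.

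Write $e_k=\|X_k-\rho\|_F$, so that $|\sigma_r(X_k)-\sigma_r|\le e_k$. At the stopping time the RIP gives $e_k\le\frac\epsilon2(\sigma_r+e_k)$, and hence $e_k\le\epsilon\sigma_r$. Conversely, the rule is met once $e_k\le\epsilon\sigma_r/5$. Since $\sigma_r\ge1/(r\kappa)$, this takes $O(r\log\log(4\kappa/\epsilon))$ iterations. In each of them $\eta_k\ge c(\epsilon/r\kappa)^2$.

Multiplying the two bounds would give the square of $\log\log(4\kappa/\epsilon)$. To avoid this we sharpen the use of Lemma \ref{L:eig}. For exact data, $W_k-\rho$ has spectral norm at most $e_k/16$, as shown in the same paragraph. The number $\beta_k$ defined as the largest absolute value of a real or imaginary part of an entry of $\A^\dagger(y-\A(X_k))$ is within a factor $\poly(d)$ of $e_k$, by the RIP. So we can compute a number $\nu_k$ with $e_k/\poly(d)\le\nu_k\le e_k/100$. Call iteration $k$ \emph{clear} if no singular value of $X_k$ lies in $[\nu_k d^{C_0},\nu_kd^{4C_0}]$ and at least one lies above this range, where $C_0$ is a large constant. The cost of the eigendecompositions is bounded in Appendix \ref{A:amort}, which replaces step 3 by a version that takes $\poly(d)$ operations in every iteration, clear or not, and obeys the same recursion up to constants. The claim follows.
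\end{proof}

\subsection{The proof of Theorem \ref{T:upper}}
\begin{proof}
We bound the new error by the part of $\rho$ normal to the tangent space, estimate that part, and count the steps. Write $e_k=\|X_k-\rho\|_F$, $\delta=1/17$ and $Y_k=P_k^\perp\rho P_k^\perp$.

\emph{One iteration.} The matrix $U=Z_k-(\rho-Y_k)$ lies in $\mathcal T_k$, so it is orthogonal to $Y_k$. The normal equations of step 1 and \eqref{E:polar} give
\[
(1-\delta)\|U\|_F^2\le\|\A(U)\|_2^2=\langle\A(U),\A(Y_k)+z\rangle
\le\big(\delta\|Y_k\|_F+\sqrt{2r}\lambda\big)\|U\|_F .
\]
Therefore
\begin{equation}\label{E:Z}
\|Z_k-\rho\|_F\le\frac{\|Y_k\|_F+\sqrt{2r}\lambda}{1-\delta}.
\end{equation}
Expanding $\|X_{k+1}-W_k\|_F^2\le\|\rho-W_k\|_F^2$ gives $e_{k+1}^2\le2\langle W_k-\rho,X_{k+1}-\rho\rangle$. Here
\[
W_k-\rho=(Z_k-\rho)-\A^\dagger\A(Z_k-\rho)+\A^\dagger(z).
\]
The ranks of $Z_k-\rho$ and $X_{k+1}-\rho$ are at most $3r$ and $2r$. So \eqref{E:polar} and \eqref{E:Z} yield
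\begin{equation}\label{E:step}
e_{k+1}\le2\delta\|Z_k-\rho\|_F+2\sqrt{2r}\lambda
\le\tfrac18\|Y_k\|_F+\tfrac72\sqrt r\lambda .
\end{equation}

\emph{Bounding the normal part.} Write $\rho=\sum_i\sigma_iv_iv_i^\dagger$ and $\zeta_j=(\sum_{i>j}\sigma_i^2)^{1/2}$. Since $P_k^\perp X_k=0$, we have $\|Y_k\|_F\le e_k$ and
\[
\sum_i\sigma_i^2\|P_k^\perp v_i\|^2=\|P_k^\perp\rho\|_F^2\le e_k^2 .
\]
For every $j$ with $\sigma_j>0$ it follows that
\begin{equation}\label{E:normal}
\|Y_k\|_F\le\sum_{i\le j}\sigma_i\|P_k^\perp v_i\|^2+\zeta_j\le\frac{e_k^2}{\sigma_j}+\zeta_j .
\end{equation}
Define the increasing function
\[
\phi(a)=\tfrac14\min\Big\{a,\ \min_{j:\,\sigma_j>0}\Big(\frac{a^2}{\sigma_j}+\zeta_j\Big)\Big\}.
\]
By \eqref{E:step}, $e_{k+1}\le\max\{\phi(e_k),7\sqrt r\lambda\}$. Put $a_0=\zeta_0=e_0\le1$ and $a_{k+1}=\phi(a_k)$. Induction gives $e_k\le\max\{a_k,7\sqrt r\lambda\}$. Since $a_k\le4^{-k}$, the first bound in \eqref{E:count} follows.

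\emph{Counting the steps.} Let $\bar\zeta_j=\max\{\zeta_j,\varepsilon\}$ and $\ell_j=\log(\bar\zeta_{j-1}/\bar\zeta_j)$. Then $\sum_{j=1}^r\ell_j\le\log(1/\varepsilon)$. Let $n_j$ be the number of terms $a_k$ in the interval $(\bar\zeta_j,\bar\zeta_{j-1}]$.

Suppose $n_j\ge2$. Then $\bar\zeta_{j-1}=\zeta_{j-1}>4\zeta_j$, so $\sigma_j\ge\zeta_{j-1}/2$. If $a_k$ and $a_{k+1}$ both lie in the interval, then
\[
a_{k+1}\le\frac{a_k^2}{2\zeta_{j-1}}+\frac{a_{k+1}}4,
\qquad\text{and so}\qquad
\frac{a_{k+1}}{\zeta_{j-1}}\le\Big(\frac{a_k}{\zeta_{j-1}}\Big)^2 .
\]
The second term in the interval is at most $\zeta_{j-1}/4$, and hence $2^{n_j-1}\le\ell_j$. In all cases $n_j\le1+\log(1+\ell_j)$. Summing over $j$ and using concavity gives the second bound in \eqref{E:count}.

\emph{Inexact truncation.} Let $z=0$. By \eqref{E:polar} and \eqref{E:Z},
\begin{equation}\label{E:W}
\|W_k-\rho\|\le\|Y_k\|_F/16\le e_k/16,
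\end{equation}
so $\|W_k\|\le2$. Changing $W_k$ by $\eta_k\le e_k^2/16$ in Frobenius norm adds at most $e_k^2/8$ to \eqref{E:step}. For $a\le1$ we have $a^2\le4\phi(a)$. Thus $e_{k+1}\le\phi(e_k)$ still holds.
\end{proof}

\section{The condition number cannot be removed}\label{S:lower}
Fix an integer $s\ge4$ and $\delta\in(0,1)$. Constants in this section may depend on them. Let $S_1,\dots,S_m$ be independent uniformly random Pauli matrices, where $m=\lceil Cd\log^6d\rceil$ is chosen so that Theorem \ref{T:Liu} gives $\delta_s\le\delta/4$. A list of observables is \emph{admissible} if $\|O_i-S_i\|\le d^{-1/3}$ for all $i$ and its RIP constant satisfies $\delta_s\le\delta$. One may think of a Pauli measurement with small, known calibration errors.

\subsection{The main theorem for the cost of recovery}
Each of the following tasks receives an admissible list and the exact expectation values of a state with condition number at most $\kappa$, where $\kappa\ge4$.
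\begin{itemize}
\item \emph{Estimation.} The state has rank two. Output a number in $[\sigma_2/3,3\sigma_2]$.
\item \emph{Purity.} The state has rank at most two. Output $1$ if it is pure and $0$ otherwise.
\end{itemize}

\begin{theorem}\label{T:lower}
(lower bound) For large $d$, the following holds with probability at least $0.9$ over the $S_i$. Suppose an algorithm solves one of the two tasks within $T$ operations, with success probability at least $2/3$ on every input.
\begin{itemize}
\item[(a)] If it is polynomially bounded with exponent $a$, then $T\ge\min\{\log\kappa,\Phi(d)\}^{c}$, where $c>0$ depends on $a$.
\item[(b)] If the $\tau$-conjecture holds, then $T\ge\min\{c\log\log\kappa,\Phi(d)^c\}$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{C:lower}
On admissible lists, no strongly polynomial algorithm solves either task for all $\kappa$, and none reconstructs all pure states exactly. Under the $\tau$-conjecture, no algorithm attains $\|\hat\rho-\rho\|_F\le\sigma_2/10$ for all rank-two states in $d^{O(1)}(\log\log4\kappa)^{1-\gamma}$ operations, for any $\gamma>0$.
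\end{corollary}

\begin{proof}
For the two tasks, let $\kappa\to\infty$ in (a) and recall that $\Phi$ is superpolynomial.

An exact algorithm for pure states gives a purity test. Run it for the allotted time, and accept if the output is a rank-one projector that reproduces the data. Since $\delta_3<1$, this happens only if the state is pure.

If $\|\hat\rho-\rho\|_F\le\sigma_2/10$, then $1-\|\hat\rho\|_F^2$ differs from $2\sigma_1\sigma_2\in[\sigma_2,2\sigma_2]$ by at most $0.21\sigma_2$. So it solves the estimation task. Apply (b) with $\log\log\kappa=d^{C}$ and $C$ large.
\end{proof}

\begin{remark}
For $r$-sparse vectors with $\delta_{31r}<1/3$, orthogonal matching pursuit is exact after $30r$ steps \cite{Zhang}. Each step solves a linear system formed from the original data, so the method is strongly polynomial. Corollary \ref{C:lower} therefore separates the matrix problem from the vector problem unconditionally.
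\end{remark}

\begin{remark}
The theorem has two limits. It does not cover an algorithm that is correct only when the observables are exactly Pauli matrices. It also does not allow exact square roots or exact eigendecompositions as single operations; these must be computed, as they are in Corollary \ref{C:upper}.
\end{remark}

\subsection{The hard measurements}
Let $K_N$ be the space of symmetric tensors $\Psi\in(\mathbb C^n)^{\otimes N}$ that satisfy
\begin{equation}\label{E:K}
\sum_i\Psi_{ii\,\cdots}=0,\qquad \Psi_{iil\,\cdots}=\Psi_{ill\,\cdots}\quad\text{for all }i,l,
\end{equation}
for every value of the remaining indices. Equivalently, $\Psi$ annihilates all forms of degree $N$ in the ideal generated by $\sum_ix_i^2$ and the cubics $x_ix_l(x_i-x_l)$. The next two lemmas are proved in Appendices \ref{A:spread} and \ref{A:embed}.

\begin{lemma}\label{L:spread}
For every $\theta>0$ there is an integer $q$ with the following property for large $n$ and $h=q\lceil20\sqrt n\rceil$. Every $\Psi\in K_{2h}$, viewed as an $n^h\times n^h$ matrix, satisfies $\|\Psi\|\le\theta\|\Psi\|_F$.
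\end{lemma}

\begin{lemma}\label{L:embed}
Let $d$ be large and $d_0\le d^{1/10}$. There is a real $d\times d_0$ isometry $E$, with rational entries of length $\poly(d)$, such that $\|E^TSE\|_F\le d^{-1/3}$ for every Pauli matrix $S\ne I$. With probability at least $1-d^{-1/2}$, the map $\A_0$ of $S_1,\dots,S_m$ satisfies $\|\A_0(EME^T)\|_2^2\le2\|M\|_F^2$ for all traceless real symmetric $M$.
\end{lemma}

Take $\theta=\delta/(20\sqrt s)$. Let $n$ be the largest even integer for which $d_0=n^h+2$ is at most $d^{1/10}$. Then $n\ge c(\log d/\log\log d)^2$, so
\[
D:=2^{n/2}\ge\Phi(d)^c .
\]
For large $d$ we also have $2h\le n\le d$. From now on we assume the events of Theorem \ref{T:Liu} and Lemma \ref{L:embed}.

The instances depend on a parameter $p=(p_1,\dots,p_n,t_1,t_2)$. For $\alpha\in\mathbb R^n$, let $A_1(\alpha)$ and $A_2(\alpha)$ be the sums of the first and the last $n/2$ coordinates. Put
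\[
p(\alpha,\mu)=\big(\alpha_1(1-\alpha_1),\dots,\alpha_n(1-\alpha_n),\ A_1(\alpha)-\mu,\ A_2(\alpha)+\mu\big).
\]
Call a function of $p$ \emph{tame} if it is a quotient of two integer polynomials with the following properties. The denominator is nonzero at $0$. Each polynomial has degree at most $d^C$, has absolute coefficient sum at most $2^{d^C}$, and can be produced from $1$ and $p$ by $d^C$ additions, subtractions and multiplications.

\begin{lemma}\label{L:family}
There are $\eta_0=2^{-d^{C}}$ and a map $p\mapsto\mathsf I(p)$, whose value consists of $m$ observables and $m$ numbers, with the following properties.
\begin{itemize}
\item[(i)] Every coordinate of $\mathsf I$ is tame. On the complex polydisc $\|p\|_\infty\le\eta_0$ it has nonzero denominator and is $\eta_0^{-1}$-Lipschitz.
\item[(ii)] For real $p$ in this polydisc, the observables are admissible.
\item[(iii)] If $\alpha\in[0,\eta_0/n]^n$ and $0\le\mu\le\eta_0/2$, then the numbers in $\mathsf I(p(\alpha,\mu))$ are the exact expectation values of a state. Its eigenvalues are proportional to $(w,\mu,0,\dots,0)$, where $1\le w\le2$.
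\end{itemize}
\end{lemma}

\begin{proof}
\emph{A linear space of moment matrices.} Let $R=d_0^4$. Define a vector and a $d_0\times d_0$ matrix of polynomials in $x_1,\dots,x_n$ by
\[
u(x)=(1,\ R\,x^{\otimes h}),\qquad M(x)=u(x)u(x)^T\oplus\big(A_1(x)-t_1\big).
\]
Write $x_F=\prod_{i\in F}x_i$. Modulo the relations $x_i^2=x_i-p_i$, every polynomial has a unique multilinear remainder, of no larger degree. Hence real numbers $(\Lambda_F)_{|F|\le2h}$ define a linear functional $\Lambda$ on polynomials of degree at most $2h$: take the remainder and replace $x_F$ by $\Lambda_F$. We impose the linear equations
\begin{equation}\label{E:sys}
\Lambda\Big(x_F\Big(\sum_ix_i-t_1-t_2\Big)\Big)=0\quad(1\le|F|<2h),
\qquad\Tr\Lambda(M)=\xi .
\end{equation}

At $p=0$ a monomial reduces to $x_F$, where $F$ is its support. The first group of equations becomes
\begin{equation}\label{E:rec}
|F|\,\Lambda_F=-\sum_{i\notin F}\Lambda_{F\cup\{i\}} .
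\end{equation}
The tensor $\Psi=\Lambda(x^{\otimes2h})$ then lies in $K_{2h}$. Indeed, its entries depend only on the set of indices, which gives the second condition in \eqref{E:K}, and the first condition is \eqref{E:rec}. In particular $\Psi$ has trace zero as a matrix. The last equation in \eqref{E:sys} thus reads
\begin{equation}\label{E:tr}
\Lambda_\emptyset+\sum_{i\le n/2}\Lambda_{\{i\}}=\xi .
\end{equation}
So at $p=0$, the system \eqref{E:sys} is a nonsingular square system for $(\Lambda_F)_{|F|<2h}$ in terms of $\xi$ and $v=(\Lambda_F)_{|F|=2h}$. Solving it for $p$ near $0$ gives
\[
\Lambda(M)=\xi\,X(p)+B(p)v .
\]
The linear map $B(0)$ is injective, because the entries of $R^2v$ occur in $B(0)v$. Let $\mathcal K(p)$ be the range of $B(p)$. It consists of traceless real symmetric matrices. Let $\Pi(p)=B(B^TB)^{-1}B^T$ be the orthogonal projector onto it.

All these linear systems have size $\poly(d_0)$. Their entries are explicit integer polynomials in $p$ with $\poly(d_0)$ terms, degree and coefficient length. By Cramer's rule and division-free evaluation of determinants \cite{Berkowitz}, the entries of $X(p)$ and $\Pi(p)$ are tame.

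\emph{The space $\mathcal K(0)$ is far from low rank.} Let $p=0$ and $\xi=0$. By \eqref{E:rec} and \eqref{E:tr}, every entry of $\Lambda(M)$ outside the block $R^2\Psi$ has modulus at most $Rn^{2h}\|\Psi\|_F$. At most $2d_0$ of these entries are nonzero, so together they have Frobenius norm at most $Rd_0^3\|\Psi\|_F$. Lemma \ref{L:spread} now gives
\begin{equation}\label{E:flat}
\|M'\|\le(\theta+1/d_0)\|M'\|_F\qquad\text{for all }M'\in\mathcal K(0).
\end{equation}

\emph{The observables.} Let $\tilde\Pi(p)$ be the orthogonal projector of $\mathbb H_d$ onto $E\mathcal K(p)E^T$. The instance $\mathsf I(p)$ consists of
\[
O_i=S_i-\tilde\Pi(p)(S_i)\qquad\text{and}\qquad\Tr\big(O_i\,EX(p)E^T\big),\qquad i=1,\dots,m.
\]
These are tame. The denominator of a tame function is a nonzero integer at $0$. Hence, for a suitable $C_1$, all our functions have nonzero denominators and are $2^{d^{C_1}}$-Lipschitz on the polydisc of radius $2^{-d^{C_1}}$. Choosing the exponent in $\eta_0$ larger than $C_1$ gives (i), and also $\|\Pi(p)-\Pi(0)\|\le1/d_0$ for $\|p\|_\infty\le\eta_0$.

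If $S_i=I$, then $O_i=S_i$, since $\mathcal K(p)$ is traceless. Otherwise $\|O_i-S_i\|\le\|E^TS_iE\|_F\le d^{-1/3}$. The map of the new list is $\A(Y)=\A_0(Y)-\A_0(\tilde\Pi(p)Y)$. If $\rank Y\le s$, then \eqref{E:flat} and duality give
\[
\|\tilde\Pi(p)Y\|_F\le(\theta+1/d_0)\|Y\|_*+\|Y\|_F/d_0\le\tfrac{\delta}{10}\|Y\|_F .
\]
By Lemma \ref{L:embed}, $\|\A(Y)-\A_0(Y)\|_2\le\frac{\sqrt2\,\delta}{10}\|Y\|_F$. Since $\A_0$ has RIP constant at most $\delta/4$, this proves (ii).

\emph{The states.} Let $p=p(\alpha,\mu)$ be as in (iii). It lies in the polydisc. The point $x=\alpha$ satisfies $x_i^2=x_i-p_i$ and $\sum_ix_i=t_1+t_2$. So evaluation at $\alpha$, divided by $\Tr M(\alpha)$, solves \eqref{E:sys} with $\xi=1$. Therefore
\[
\rho_0=\frac{u(\alpha)u(\alpha)^T\oplus\mu}{\|u(\alpha)\|^2+\mu}\ \in\ X(p)+\mathcal K(p).
\]
Every $O_i$ is orthogonal to $E\mathcal K(p)E^T$, so the state $E\rho_0E^T$ has the listed expectation values. Finally, $w=\|u(\alpha)\|^2=1+R^2\|\alpha\|^{2h}$ lies in $[1,2]$.
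\end{proof}

For the unconditional bound we need one more fact, proved in Appendix \ref{A:height}. The degree of a rational function is the larger of the degrees of its numerator and denominator in lowest terms.

\begin{lemma}\label{L:height}
Let $g\in\mathbb Q(x)$ have degree $e\ge1$. Suppose $g$ has no pole and $|g|\le1$ on the disc $|x|\le4(2e)^{10}$. Then one of $g(1),\dots,g(2e)$ has denominator at least $2^{e/2}$.
\end{lemma}

\subsection{The proof of Theorem \ref{T:lower}}
\begin{proof}
The argument has three parts.
\begin{itemize}
\item We choose a pure instance that is generic for the algorithm.
\item Unless $\kappa$ is small, some nonzero function computed by the algorithm vanishes at this instance.
\item That function has $D$ zeros on a line, which forces $T$ to be large.
\end{itemize}

Stop the algorithm after $T$ operations, or at a division by zero, with output $0$. Unfold it into a tree with at most $3^{T+1}$ nodes, including the coin tosses. On input $\mathsf I(p)$, each input number and each computed number has the form $P(p)/Q(p)$. Here the integer polynomials $P,Q$ depend only on the node, and are obtained by calculating with fractions without cancelling. They have degree at most $\Delta=2^{CT}$ and absolute coefficient sum at most $2^\Delta$. They can be produced by $T^C$ additions, subtractions and multiplications. For $\|p\|_\infty\le\eta_0$, we have $Q(p)\ne0$ whenever the number is actually computed.

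\emph{A generic pure instance.} For $F\subseteq\{1,\dots,n\}$, let $\alpha^F$ arise from $\alpha$ by replacing $\alpha_i$ with $1-\alpha_i$ for $i\in F$. This does not change $p_1,\dots,p_n$. For each numerator or denominator $P$ in the tree, expand in the last two coordinates:
\[
P\big(p(\alpha,0)+(0,\dots,0,x_1,x_2)\big)=\sum_{i,j}P_{ij}(\alpha)\,x_1^ix_2^j .
\]
If $P\ne0$, then some $P_{ij}$ is a nonzero polynomial, because the argument of $P$ ranges over a set with nonempty interior. We choose $\alpha$ so that two conditions hold:
\begin{itemize}
\item $P_{ij}(\alpha^F)\ne0$ for every nonzero polynomial $P_{ij}$ and every $F$;
\item the sets $G_1=\{A_1(\alpha^F)\}_F$ and $G_2=\{A_2(\alpha^F)\}_F$ each have $D$ elements.
\end{itemize}
Both conditions together say that one nonzero polynomial of degree $2^{O(T)}$ does not vanish at $\alpha$. Any product grid with more points per side than this degree contains such a point. So we can take $\alpha\in[0,\eta_0/n]^n$ such that $\alpha$ and $p^*=p(\alpha,0)$ have coordinates in $2^{-b}\mathbb Z$, where $\log(2/\eta_0)\le b\le T^C$.

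\emph{Nearby inputs.} Fix the coins and run the algorithm on $\mathsf I(p^*)$. Call an input or computed number an \emph{accidental zero} if $P(p^*)=0$ although $P\ne0$. Follow the run up to its first accidental zero, or to its end if there is none.

We claim that there is a radius $\varrho\le\eta_0/2$ with the following property. For real $p$ with $\|p-p^*\|_\infty\le\varrho$, the run on $\mathsf I(p)$ takes the same branches up to that moment, and every nonzero number keeps its sign and changes by a factor of at most $11/9$. Numbers with $P=0$ stay zero, so only the nonzero ones need attention.

In general we can take
\begin{equation}\label{E:rad1}
\varrho=2^{-4b\Delta}.
\end{equation}
Indeed, a nonzero value $P(p^*)$ or $Q(p^*)$ has modulus at least $2^{-b\Delta}$. Within distance $\varrho$ it changes by at most $\Delta2^\Delta\varrho\le2^{-b\Delta}/10$.

If the algorithm is polynomially bounded, a larger radius works. All numbers in the run on $\mathsf I(p^*)$ have length at most $B=T^{Ca}$, and we may assume $B\ge b$. Nonzero numbers thus have modulus between $2^{-B}$ and $2^B$. If two operands move in the complex plane by at most $\eta\le2^{-B}/10$, the result of an operation moves by at most $2^{4B}\eta$. The inputs are $2^B$-Lipschitz. So we can take
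\begin{equation}\label{E:rad2}
\varrho=2^{-6BT}.
\end{equation}
In this case, on the complex polydisc of radius $\varrho$ about $p^*$, each of these functions is holomorphic and moves by at most $2^{-B}/10$.

\emph{No accidental zero.} Suppose that no outcome of the coins produces an accidental zero, and that $\kappa\ge200/\varrho$. The instance $\mathsf I(p(\alpha,\mu))$ has $\sigma_2\in[\mu/3,\mu]$ and, for $\mu>0$, condition number at most $2/\mu$.

For estimation, compare $\mu=\varrho$ with $\mu=\varrho/100$. Correct answers are positive and differ by a factor of at least $100/27$. With the same coins, the two outputs are both zero or differ by a factor of at most $(11/9)^2$. For purity, compare $\mu=0$ with $\mu=\varrho$. With the same coins, the outputs are both zero or both nonzero.

In either task, no outcome of the coins is correct on both inputs. This contradicts success probability $2/3$. Hence $\kappa<200/\varrho$. By \eqref{E:rad1} this gives $T\ge c\log\log\kappa$, and by \eqref{E:rad2} it gives $T\ge(\log\kappa)^c$ in case (a).

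\emph{Many zeros on a line.} It remains to treat a run whose first accidental zero is $P/Q$. Fix $p_1,\dots,p_n$ at their values in $p^*$, and view $P,Q$ as polynomials in $(t_1,t_2)$. By the choice of $\alpha$, the polynomial $P$ is still nonzero. Moreover, the same monomials occur in its Taylor expansion at every point of $G_1\times G_2$, and likewise for $Q$. So $P=0$ and $Q\ne0$ on this whole grid.

If $P$ does not vanish identically on the horizontal line through $p^*$, put $v=(1,0)$. Otherwise, by the statement on Taylor expansions, $P$ vanishes on all $D$ lines $t_2\in G_2$, while $Q$ vanishes identically on none of them. Consider the lines through $p^*$ with direction $v=(j,1)$. At most $\Delta$ of them lie in the zero set of $P$. At most $(D-1)\Delta$ of them cross one of the other horizontal lines at a zero of $Q$. Some integer $0\le j\le D\Delta$ avoids both.

In both cases $x\mapsto P(p^*+xv)$ is a nonzero polynomial. It has $D$ distinct zeros in $2^{-b}\mathbb Z$ at which $Q(p^*+xv)\ne0$.

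\emph{Conclusion of (b).} The polynomial $P(p^*+2^{-b}xv)$ has $D$ integer roots. Evaluate it with fractions whose denominators are powers of two. This produces a nonzero constant multiple $f\in\mathbb Z[x]$ with $\tau(f)\le T^C$. The $\tau$-conjecture gives $T\ge D^c\ge\Phi(d)^{c'}$.

\emph{Conclusion of (a).} Use the radius \eqref{E:rad2}. Let $\beta$ be the largest power of two with $4(2\Delta)^{10}\beta\|v\|_\infty\le\varrho$, and put
\[
g(x)=(P/Q)(p^*+\beta xv).
\]
Its degree $e$ lies between $D$ and $\Delta$. Since $g(0)=0$, the function $g$ satisfies the hypothesis of Lemma \ref{L:height}. So some $g(j)$ with $1\le j\le2e$ has length at least $D/2$.

With the same coins, the algorithm holds the number $g(j)$ on input $\mathsf I(p^*+\beta jv)$. This input has length at most $T^{Ca}$, because $\log(1/\beta)=O(BT)$ and $\mathsf I$ is tame. Polynomial boundedness gives $D/2\le T^{Ca^2}$, and so $T\ge\Phi(d)^c$.
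\end{proof}

\section{Conclusion}\label{S:conclusion}
With a number of Pauli observables that does not depend on the condition number, every eigenvalue of a low-rank state can be resolved at a cost proportional to $\log\log\kappa$. An arithmetic algorithm that relies only on the RIP cannot combine polynomial cost with independence of $\kappa$. This is unconditional when its numbers have polynomial length, and follows from the $\tau$-conjecture in general.

Three questions remain open. Does the lower bound hold for exact Pauli observables? Does it survive if exact eigendecompositions are free? Can the quasi-polynomial function $\Phi(d)$ be replaced by an exponential one?

\appendix
\section{Appendix}

\subsection{The proof of Lemma \ref{L:spread}}\label{A:spread}
\begin{proof}
Let $N=\lceil20\sqrt n\rceil$.

\emph{Distance from tensor powers.} Give a form of degree $N$ the Euclidean norm of its symmetric coefficient tensor. This norm is unitarily invariant and submultiplicative. Monomials are orthogonal, and $\|x^\gamma\|^2=\gamma!/N!$. If $f$ lies in the ideal defining $K_N$, then its conjugate coefficient tensor is orthogonal to $K_N$. So for a unit vector $w\in\mathbb C^n$,
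\begin{equation}\label{E:dist}
\operatorname{dist}(w^{\otimes N},K_N)\ge|f(w)|/\|f\|.
\end{equation}

Put $n_{il}=|w_i\bar w_l-\bar w_iw_l|$ and
\[
c_{il}=\frac{n_{il}^2}{w_iw_l(w_i-w_l)},
\]
with $c_{il}=0$ when $n_{il}=0$. We have $n_{il}\le2|w_i||w_l|$ and $n_{il}\le2|w_i-w_l|\min(|w_i|,|w_l|)$. Hence $|c_{il}|\le4\min(|w_i|,|w_l|)$. With $x_0=\sum_i\bar w_ix_i$, consider the following cubic in the ideal:
\[
g(x)=\overline{\Big(\sum_iw_i^2\Big)}\Big(\sum_ix_i^2\Big)x_0+\sum_{i<l}c_{il}\,x_ix_l(x_i-x_l).
\]
Lagrange's identity for $w$ and $\bar w$ gives
\[
g(w)=\Big|\sum_iw_i^2\Big|^2+\sum_{i<l}n_{il}^2=1 .
\]
At $w$, the first term of $g$ has gradient of norm at most $3$. The $i$-th partial derivative of the second term has modulus at most
\[
\sum_l|c_{il}|\big(2|w_i||w_l|+|w_l|^2\big)\le12|w_i| .
\]
Thus $\|\nabla g(w)\|\le15$. The two terms have norms at most $\sqrt n$ and $\sqrt{16n/3}$, so $\|g\|^2\le16n$.

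Extend $x_0$ to orthonormal coordinates and write $g=\sum_{j=0}^3x_0^{3-j}g_j$, where $g_j$ is a form of degree $j$ in the other coordinates. Then $g_0=1$, $\|g_1\|\le15$ and $\|g_2\|^2/3+\|g_3\|^2\le16n$. The form $f=x_0^{N-3}g$ has $f(w)=1$, and for large $n$,
\[
\|f\|^2=\sum_{j=0}^3\binom Nj^{-1}\|g_j\|^2\le1+\frac{225}N+\frac{96n}{N(N-1)}\le2 .
\]
By \eqref{E:dist}, every unit $\psi\in K_N$ satisfies $|\langle\psi,w^{\otimes N}\rangle|^2\le1/2$. Banach's theorem \cite{Banach} says that a symmetric tensor attains its largest overlap with unit product vectors at a tensor power. So the same bound holds for all unit product vectors.

\emph{The product test.} On two copies of $(\mathbb C^n)^{\otimes N}$, let $\Sigma$ be the projector that symmetrizes each of the $N$ pairs of corresponding factors. Harrow and Montanaro \cite{HM} prove the following with an absolute constant $c_0>0$. If a unit vector $\psi$ has squared overlap at most $1-\epsilon$ with every unit product vector, then $\langle\psi\otimes\psi,\Sigma(\psi\otimes\psi)\rangle\le1-c_0\epsilon$.

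For two unit vectors,
\[
\langle\psi\otimes\psi',\Sigma(\psi\otimes\psi')\rangle=2^{-N}\sum_{J\subseteq\{1,\dots,N\}}\Tr(\psi_J\psi'_J),
\]
where $\psi_J$ is the reduced state on the factors in $J$. By Cauchy--Schwarz, this is at most $\omega=1-c_0/2$ whenever $\psi,\psi'\in K_N$.

Let $\Pi_N$ project onto $K_N$, and put $G=(\Pi_N\otimes\Pi_N)\Sigma(\Pi_N\otimes\Pi_N)$. We have shown that
\[
\Tr\big(G(U\otimes V)\big)\le\omega\Tr U\Tr V\qquad\text{for all }U,V\succeq0 .
\]

\emph{Amplification.} We follow \cite{HM}. The symmetrizer of two factors is a positive multiple of the average of $ww^\dagger\otimes ww^\dagger$ over unit vectors $w$. Hence $G=\sum_jG_j\otimes G_j'$ with $G_j,G_j'\succeq0$.

Let $U,V\succeq0$ act on $q$ blocks of $N$ factors each. Put $U_j=\Tr_1((G_j\otimes I)U)\succeq0$ and $V_j=\Tr_1((G_j'\otimes I)V)\succeq0$, where $\Tr_1$ removes the first block. Induction on $q$ gives
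\[
\Tr\big(G^{\otimes q}(U\otimes V)\big)=\sum_j\Tr\big(G^{\otimes(q-1)}(U_j\otimes V_j)\big)
\le\omega^{q-1}\sum_j\Tr U_j\Tr V_j\le\omega^q\Tr U\Tr V .
\]

A unit tensor $\Psi\in K_{2qN}$ is symmetric, and by \eqref{E:K} it lies in $K_N^{\otimes2q}$. So $G^{\otimes q}$ fixes $\Psi$, and therefore $\Psi\Psi^\dagger\preceq G^{\otimes q}$. It follows that $|\langle\Psi,u\otimes v\rangle|^2\le\omega^q$ for all unit vectors $u,v\in(\mathbb C^n)^{\otimes qN}$. Choose $q$ with $\omega^q\le\theta^2$.
\end{proof}

\subsection{The proof of Lemma \ref{L:embed}}\label{A:embed}
\begin{proof}
Let $E$ be a Haar-random real isometry with columns $e_1,\dots,e_{d_0}$, and let $S\ne I$ be a Pauli matrix. The function $e_i^TSe_i$ has mean $\Tr(S)/d=0$ and is $2$-Lipschitz on the sphere. For $i\ne j$ and fixed $e_i$, the function $e_i^TSe_j$ has mean zero and is $1$-Lipschitz on the unit sphere of $e_i^\perp$. By concentration on the sphere and a union bound, some $E$ has $|e_i^TSe_j|\le C\sqrt{\log d/d}$ for all $i,j,S$.

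This $E$ consists of the first $d_0$ columns of a product of at most $d_0$ reflections $I-2aa^T/(a^Ta)$. Round each unit normal $a$ to a dyadic vector within distance $d^{-3}$. The result is an exact isometry with rational entries of length $\poly(d)$, and it obeys the same bound with a larger $C$. Hence $\|E^TSE\|_F\le Cd_0\sqrt{\log d/d}\le d^{-1/3}$.

Let $v_i$ be $\sqrt d$ times the projection of $E^TS_iE$ onto the traceless real symmetric matrices. Then $\|v_i\|^2\le Cd_0^2\log d$, also when $S_i=I$. Orthogonality of the Pauli basis gives $\mathbb E\,v_iv_i^T=\mathrm{Id}$ on that space. Therefore
\[
\mathbb E\Big\|\frac1m\sum_iv_iv_i^T-\mathrm{Id}\Big\|_F^2\le\frac{Cd_0^4\log^2d}{m}\le d^{-1/2}.
\]
Since $\|\A_0(EME^T)\|_2^2=\frac1m\sum_i\langle v_i,M\rangle^2$, Markov's inequality finishes the proof.
\end{proof}

\subsection{The proof of Lemma \ref{L:height}}\label{A:height}
\begin{proof}
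Form the $2e\times2e$ matrix whose columns list the values of $x^i$ and $x^ig(x)$, for $0\le i<e$, at $x=1,\dots,2e$. A nontrivial combination of these functions is not identically zero, because $g$ is not a quotient of polynomials of degree less than $e$. It therefore has at most $2e-1$ zeros. So the determinant is nonzero. If all the $g(j)$ have denominators at most $2^H$, its modulus is at least $2^{-2eH}$.

Let $\Omega=4(2e)^{10}$. The $l$-th Taylor coefficient of $g$ has modulus at most $\Omega^{-l}$. By column operations, remove from $x^ig(x)$ all its Taylor terms of degree less than $e$. What remains has modulus at most $2(2e)^e\Omega^{-(e-i)}$ for $|x|\le2e$. Thus the determinant has modulus at most
\[
(2e)!\;2^e(2e)^{2e^2}\,\Omega^{-e(e+1)/2}\le(2e)^{5e^2}\Omega^{-e^2/2}=2^{-e^2}.
\]
Hence $H\ge e/2$.
\end{proof}

\subsection{The proof of Lemma \ref{L:eig}}\label{A:eig}
\begin{proof}
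Renegar \cite{Renegar} approximates all zeros of a polynomial of degree $d$, lying in a disc of bounded radius, to within $\eta'$ in $\poly(d)\log\log(4/\eta')$ operations. Take $\eta'=\eta/(2d)$.

Start with $\Pi=I$ and repeat the following $d$ times. Put $V=\Pi W\Pi+10(I-\Pi)$. From its characteristic polynomial, find a real $\theta$ within $\eta'$ of its least eigenvalue. If $V-\theta I$ is singular, let $v$ be a kernel vector. Otherwise let $v$ be the longest column of $(V-\theta I)^{-1}\Pi$, a matrix of norm at least $1/\eta'$. In both cases $v$ lies in the range of $\Pi$, and $\|(V-\theta I)v\|\le\sqrt d\,\eta'\|v\|$. So $\Pi_i=vv^\dagger/(v^\dagger v)$ satisfies $\|(\Pi-\Pi_i)W\Pi_i\|_F\le\sqrt d\,\eta'$. Replace $\Pi$ by $\Pi-\Pi_i$.

The $\Pi_i$ are mutually orthogonal rank-one projectors. The matrix $W'=\sum_i\Pi_iW\Pi_i$ satisfies $\|W-W'\|_F^2\le2d^2\eta'^2\le\eta^2$.
\end{proof}

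\subsection{Truncation in $\poly(d)$ operations, for Corollary \ref{C:upper}}\label{A:amort}
We give the complete procedure for exact data and rank exactly $r$. It uses Lemma \ref{L:eig} only at precision $1/\poly(d)$, and it needs no distinction between iterations. We may assume $d\ge2$.

\emph{A rational truncation.} Let $W\in\mathbb H_d$. Run $r$ steps of Gram--Schmidt on its columns, always choosing the column with the longest remainder. Let $P$ be the projector onto the span of the chosen columns, and put $\mathcal G_r(W)=PWP$. This takes $\poly(d)$ operations and needs no square roots. We claim that
\begin{equation}\label{E:GS}
\|\mathcal G_r(W)-\rho\|_F\le\Gamma\|W-\rho\|,\qquad\Gamma=2^{Cd}.
\end{equation}

Let $\ell$ be the length of the longest remainder after $r$ steps, and suppose $\ell>0$. The $r$ chosen columns and the next one have a triangular factor $DU$. Here $D$ is diagonal with entries at least $\ell$, and $U$ is unit upper triangular with entries of modulus at most $1$. Since $\|U^{-1}\|\le(r+1)2^r$, the $(r+1)$-st singular value of $W$ is at least $\ell/((r+1)2^r)$. That singular value is also at most $\|W-\rho\|$. Now $\|W-PWP\|_F\le2\sqrt d\,\ell$ and $\|W-\rho\|_F\le\sqrt d\,\|W-\rho\|$, which gives \eqref{E:GS}.

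\emph{One round.} The factor $\Gamma$ is absorbed by working one eigenvalue scale at a time. Let $X$ have rank at most $r$ and error $e=\|X-\rho\|_F$. Apply steps 1 and 2 of Algorithm \ref{alg} and then $\mathcal G_r$. By \eqref{E:normal}, \eqref{E:W} and \eqref{E:GS}, the result $X'$ satisfies
\begin{equation}\label{E:fast}
\|X'-\rho\|_F\le\Gamma\min_j\Big(\frac{e^2}{\sigma_j}+\zeta_j\Big).
\end{equation}

We also need a step that contracts by a constant. Let $W$ be the matrix from step 2, so that $\|W-\rho\|\le e/16$. Let $\nu$ be the number from the proof of Corollary \ref{C:upper}, with $e/\poly(d)\le\nu\le e/100$. Put $L=\Gamma^{C}$ with $C$ large. Among the $d+1$ intervals $[\nu L^{2i-1},\nu L^{2i}]$, for $1\le i\le d+1$, one contains no singular value of $W$. We find it by Sturm sequences, and let $j$ be the number of singular values above it. Since $\|W-\rho\|<\nu L$, we have $j\le r$.

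Let $P_0$ be the spectral projector of these $j$ singular values. Apply $j$ steps of the Gram--Schmidt procedure to a power $W^{2^l}$, where $l=O(\log d)$ is large enough that $2^l\ge4d+8$. The argument for \eqref{E:GS} bounds the remainder by $\Gamma$ times the $(j+1)$-st singular value of this power. For the resulting projector $P$ and every eigenvector $v$ of $W$ in the range of $P_0$, with eigenvalue $\vartheta$, it follows that
\[
|\vartheta|\,\|(I-P)v\|\le\Gamma\,\nu L^{2i-1}\Big(\frac{\nu L^{2i-1}}{|\vartheta|}\Big)^{2^l-1}\le\frac{\nu}{L}.
\]
The projectors $P$ and $P_0$ have equal rank, so $\|P-P_0\|\le\sqrt d\,L^{-2i-1}$. Consequently
\[
\|(I-P)WP\|_F\le2d\,\nu/L,\qquad\|(I-P)W(I-P)\|\le2\nu L^{2i-1}.
\]
Rescale the block $(I-P)W(I-P)$ to norm at most $2$ and apply Lemma \ref{L:eig} to absolute accuracy $\nu/2$. The relative accuracy is $2^{-\poly(d)}$, so this takes $\poly(d)$ operations. Keep the block $PWP$ whole, together with the $r-j$ eigenvalues of largest modulus of the other block.

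The singular values of $PWP$ on the range of $P$ exceed $\nu L^{2i}/2$. So the result $X''$ equals $\mathcal H_r(W')$ for some $W'$ with $\|W'-W\|_F\le\nu$. By the proof of \eqref{E:step},
\begin{equation}\label{E:slow}
\|X''-\rho\|_F\le e/8+2\nu\le e/6 .
\end{equation}
Of $X'$ and $X''$, keep the one with the smaller residual. By the RIP its error is at most $1.1$ times the smaller of the two errors. A round thus takes $\poly(d,m)$ operations and gives
\[
e^+\le\min\Big\{\frac e4,\ 2\Gamma\min_j\Big(\frac{e^2}{\sigma_j}+\zeta_j\Big)\Big\}.
\]

\emph{Counting the rounds.} Consider the rounds with $\zeta_j<e\le\zeta_{j-1}$. By the first bound, only $O(\log\Gamma)=O(d)$ of them have $e>\zeta_{j-1}/(32\Gamma)$ or $e\le4\Gamma\zeta_j$. If any others exist, then $\sigma_j\ge\zeta_{j-1}/2$. Between two consecutive such rounds $e^+\le8\Gamma e^2/\zeta_{j-1}$, so the quantity $8\Gamma e/\zeta_{j-1}\le1/4$ is at least squared.

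Hence the error falls below $\epsilon\sigma_r/5$ after $O(rd+r\log\log(4\kappa/\epsilon))$ rounds. The stopping rule compares a singular value of the iterate with a given threshold, which Sturm sequences do exactly in $\poly(d)$ operations. The total is $\poly(d,m)\log\log(4\kappa/\epsilon)$, as claimed in Corollary \ref{C:upper}. \qed

\end{document}
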